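# Differentially Private Average Consensus with Finite Keys: Exact Trade-Offs and the Price of Collusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the accuracy of differentially private average consensus can be improved when a trusted dealer gives the $n$ agents correlated keys of joint entropy $nb$, with $b>0$ fixed. The adversary hears every message and colludes with a fraction $\alpha$ of the agents. We first bound from below the worst-case mean-square error of every interactive, nonlinear algorithm. We then match the bound, as $n\to\infty$, by a one-shot perturbation. The optimal error is asymptotic to $\mathcal D_\alpha(b)/n$, where $\mathcal D_\alpha$ is the distortion-rate function of the most compressible private noise under the rate $\alpha H(U)+(1-\alpha)I(X;U)$. This holds under pure differential privacy for $\alpha=1$, and for every $\alpha$ under approximate differential privacy whose slack vanishes subexponentially. Collusion thus moves the problem from Shannon's rate-distortion theory to entropy-coded scalar quantization. Full collusion costs at most $0.755$ key bits per agent at every rate, and $\frac12\log_2(\pi e/6)\approx0.255$ bits in the high-rate limit. The slack cannot be dropped in general: without collusion and at high rates, pure privacy forces a strictly larger error.

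**Keywords:** Average consensus, Differential privacy, Collusion, Secret keys, Rate-distortion theory

## 1. Introduction

Agents that average their values over a public network must give up accuracy to keep those values differentially private. Nozari, Tallapragada and Cortés [1] showed that exact convergence is impossible and that, within a family of linear algorithms, it is best to perturb the initial states once. With independent noise and unit adjacency bound, this gives variance $2/(n\epsilon^2)$. They also observed that privacy against an eavesdropper is the same requirement as privacy against the rest of the group. Both the variance and this equivalence rest on the independence of the agents' randomness. We ask what replaces them when the agents hold a limited amount of correlated secret randomness.

*Literature Review:* Private consensus with decaying noise goes back to [2]. Without shared secrets, the order $1/n$ is unavoidable for private summation [3]. Correlated noise can approach the centralized order $1/n^2$, as shown with Gaussian masks [4,5], with homomorphic encryption [6], and under pure privacy [7]. The work [5] also optimizes Gaussian correlations against colluding users, for linear one-round schemes. To our knowledge, none of these works limits the entropy of the shared randomness.

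Key sizes are known for the exact summation of finite-field inputs, under perfect secrecy [8] and under a mutual-information constraint [9]. With arbitrarily correlated keys, the optimal rates in [8] do not depend on the number of colluders. The randomness required by local differential privacy, including keys that allow the data to be recovered, is studied in [10]. We know of no previous exact trade-off among key entropy, collusion and variance under differential privacy.

We borrow several tools. The product form of interactive protocols is classical and is used for privacy in [11]. Staircase densities come from [12], and entropy-minimizing private noise from [13]. Our coding argument combines soft covering [14] with a union bound over coalitions, as in [15]. Rates that mix $H$ and $I$ arise for wiretap channels with a noiselessly tapped subset [16]. The constant $\pi e/6$ is the quantization loss of [17], and Proposition 6.1 adapts the dithering argument of [18].

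*Statement of Contributions:* Our first contribution is a lower bound that covers all algorithms, network sizes and coalition sizes (Proposition 4.3). Our second is an algorithm that attains it as $n\to\infty$ at any fixed key rate (Theorem 5.4). The algorithm is unbiased and changes only the law of the initial noise in the one-shot design of [1]. It is purely private when tuned for full collusion, and otherwise has an exponentially small slack. Our third contribution is to quantify the gap between the two threat models that coincide in [1]. We bound it at all rates and compute it at high rates (Proposition 6.1 and Theorem 6.2). Finally, we separate pure from approximate privacy at high rates, for every $\epsilon>0$ (Proposition 6.3). Under pure privacy with $\alpha<1$ we obtain bounds, but not the exact limit.

## 2. Preliminaries

Logarithms are natural. We write $H$, $\mathsf h$ and $I$ for entropy, differential entropy and mutual information, and $\operatorname{Ave}(x)$ for the average of the entries of $x$. The Laplace law $\operatorname{Lap}(s)$ has density $\ell_s(x)=e^{-|x|/s}/(2s)$ and variance $2s^2$. For a measure $\mu$ on $\mathbb R$, $\|\mu\|$ is its mass and $\mu^d(S)=\mu(S+d)$. We fix $\epsilon>0$ and set the adjacency bound to $1$. For a general bound $\delta$, all variances are multiplied by $\delta^2$.

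### 2.1 Private Densities

Let $\mathcal F_\epsilon$ be the set of probability densities with $f(x+d)\le e^\epsilon f(x)$ for all $x$ and all $|d|\le1$. These densities are positive and bounded. Define
$$\rho=e^{-\epsilon},\qquad Z=\frac{2\epsilon\rho}{(1-\rho)^2},\qquad h_\epsilon=1+\log Z .$$

**Lemma 2.1 (Level Decomposition).** *Every $f\in\mathcal F_\epsilon$ is a positive mixture of integrable functions $\rho^{j(x)}$, with $j:\mathbb R\to\mathbb Z_{\ge0}$, that have the following property. For $\Delta\in[0,1)$ and $j^-(x)=\min_{|y-x|\le\Delta}j(y)$,*
$$\epsilon\int j^-\rho^{j}\ge(1-\Delta)Z.\tag{1}$$

*Proof.* Let $M=\sup f$. For $z\in(\rho M,M)$, let $j_z(x)=\min\{k\ge0: f(x)>z\rho^k\}$. The layer-cake formula gives $(1-\rho)f=\int_{\rho M}^M\rho^{j_z}dz$.

Fix $z$ and let $S_k=\{j_z\le k\}$. These sets are nonempty, have finite measure, and satisfy $S_k+[-1,1]\subseteq S_{k+1}$. Hence they are bounded. For $k\ge1$, both $j_z$ and $j_z^-$ equal $k$ on $(\sup S_{k-1}+\Delta,\ \sup S_{k-1}+1)$, and on the corresponding interval to the left of $S_{k-1}$. Summing $2(1-\Delta)\epsilon k\rho^k$ over $k$ gives (1). ∎

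**Lemma 2.2 (Minimum Entropy).** *The minimum of $\mathsf h(f)$ over $\mathcal F_\epsilon$ is $h_\epsilon$.*

*Proof.* The inequality $y\ge-e^{-y-1}$ gives, for real $c$ and $\Phi$,
$$\rho^j(c-\Phi-\epsilon j)\ge-e^{\Phi-c-1}.\tag{2}$$
Take $c=-\log f$ and $\Phi=h_\epsilon$. By (1) with $\Delta=0$, we get $\int\rho^j(c-\Phi)\ge Z-e^{\Phi-1}=0$. Mixing over $j$ yields $\mathsf h(f)\ge h_\epsilon$. Equality holds for the staircase density
$$f_*(x)=Z^{-1}\rho^{\lceil(|x|-a_*)_+\rceil},\qquad a_*=\frac Z2-\frac{\rho}{1-\rho}>0.\qquad∎$$

### 2.2 A Distortion-Rate Function

A pair $(X,U)$ is *admissible* if $X$ has finite variance and a density in $\mathcal F_\epsilon$, and $U$ takes finitely many values. For $\alpha\in[0,1]$, its rate and distortion are
$$r_\alpha=\alpha H(U)+(1-\alpha)I(X;U),\qquad D=\mathbb E\operatorname{var}(X\mid U).$$
Let $\mathcal R_\alpha$ be the closed convex hull of the points $(r,D')$ with $r\ge r_\alpha$ and $D'\ge D$ for some admissible pair. Define
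$$\mathcal D_\alpha(b)=\min\{D':(b,D')\in\mathcal R_\alpha\},\qquad \Phi_\alpha(\lambda)=\inf_{(X,U)}(r_\alpha+\lambda D).$$
The function $\mathcal D_\alpha$ is finite, convex and nonincreasing, so it is continuous on $(0,\infty)$. By convex duality,
$$\mathcal D_\alpha(b)=\sup_{\lambda>0}\frac{\Phi_\alpha(\lambda)-b}{\lambda}.\tag{3}$$

We use three elementary facts.

1. Laplace noise with constant $U$ gives $0\le\Phi_\alpha(\lambda)\le\bar\Phi:=2\lambda/\epsilon^2$.
2. $\Phi_\alpha$ is concave and nondecreasing in $\alpha$. Hence $\liminf\Phi_{\alpha_n}\ge\Phi_\alpha$ whenever $\alpha_n\to\alpha$.
3. Countably valued $U$, and real-valued $U$ when $\alpha=0$, also give points of $\mathcal R_\alpha$. Indeed, finite quantizations of $U$ do not increase the rate, and their distortions converge by martingale convergence.

Finally, $I(X;U)\ge h_\epsilon-\frac12\log(2\pi eD)$ by Lemma 2.2 and the Gaussian entropy bound. Therefore
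$$\Phi_0(\lambda)\ge h_\epsilon+\tfrac12\log(\lambda/\pi),\qquad \mathcal D_\alpha(b)\ge\frac{e^{2(h_\epsilon-b)}}{2\pi e}.\tag{4}$$

## 3. Problem statement

Consider $n\ge2$ agents on a connected undirected graph, with initial states $\theta_0\in\mathbb R^n$. Before the algorithm starts, a trusted dealer draws a discrete vector $K=(K_1,\dots,K_n)$, independently of $\theta_0$, and gives the key $K_i$ to agent $i$. Common keys and pairwise keys are special cases. Agent $i$ also has private randomness $\omega_i$, independent of everything else.

At time $k$, agent $i$ computes a state $\theta_i(k)$ and a message $x_i(k)$. Both are arbitrary measurable functions of $(\theta_{0,i},K_i,\omega_i)$ and of the messages it received earlier. We denote the sequence of all messages by $\mathbf x$. For every $\theta_0$, all states must converge in probability to a common random variable $\theta_\infty$. Colluding agents follow the algorithm, and the coalition is fixed in advance.

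**Definition 3.1 (Privacy under Collusion).** The *view* of a coalition $C$ is $(\mathbf x,(K_j,\omega_j)_{j\in C})$. Let $0\le t\le n-1$. An algorithm is *$(\epsilon,\kappa)$-private against $t$ colluders* if
$$\mathbb P_{\theta_0}\{\text{view}\in\mathcal O\}\le e^\epsilon\,\mathbb P_{\theta_0'}\{\text{view}\in\mathcal O\}+\kappa$$
for all $|C|\le t$, all measurable $\mathcal O$, and all $\theta_0,\theta_0'$ that differ in a single coordinate $i\notin C$, by at most $1$. Privacy is *pure* if the slack $\kappa$ is zero.

The case $t=0$ is an eavesdropper. The case $t=n-1$ is privacy against the rest of the group.

**Definition 3.2 (Accuracy).** The error of an algorithm is $J=\sup_{\theta_0}\mathbb E_{\theta_0}(\theta_\infty-\operatorname{Ave}(\theta_0))^2$.

**Problem 1 (Optimal Use of a Finite Key).** Determine the infimum $J_n^*(b,t,\kappa)$ of $J$ over all algorithms that satisfy $H(K)\le nb$ and are $(\epsilon,\kappa)$-private against $t$ colluders.

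## 4. Obstructions to Accurate Consensus with Finite Keys

For the lower bounds we draw the initial states $X_i=\theta_{0,i}$ independently from $\operatorname{Lap}(1/\tau)$, for a small $\tau>0$. We write $X_{-i}$ for all states but the $i$th.

**Lemma 4.1 (Product Structure).** *Given $(\mathbf x,K)$, the pairs $(X_i,\omega_i)$ are independent, and the law of the $i$th pair depends only on $(\mathbf x,K_i)$. With $m_i=\mathbb E[X_i\mid\mathbf x,K_i]$,*
$$\sum_{i=1}^n\mathbb E(X_i-m_i)^2\le n^2J.\tag{5}$$

*Proof.* Reveal the messages one at a time. Given the keys and the earlier messages, a message of agent $i$ is a function of $(X_i,\omega_i)$ that involves no key except $K_i$. Conditioning on it preserves the product form and changes only the $i$th factor. Thus, for bounded $\phi_i$ and the messages $\mathbf x_k$ up to time $k$,
$$\mathbb E\Big[\prod_i\phi_i(X_i,\omega_i)\,\Big|\,\mathbf x_k,K\Big]=\prod_i\mathbb E[\phi_i(X_i,\omega_i)\mid\mathbf x_k,K_i].$$
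Martingale convergence extends this identity to $\mathbf x$.

Given $(\mathbf x,K)$, the limit $\theta_\infty$ is almost surely a function of $(X_1,\omega_1)$ and also a function of $(X_2,\omega_2)$. By independence, it is determined by $(\mathbf x,K)$. Hence $n^2J\ge\mathbb E\operatorname{var}(\sum_iX_i\mid\mathbf x,K)$, which is (5). ∎

The adversary's posterior laws will belong to $\mathcal F_\epsilon$ only approximately, so we need a stability result. Let $Q$ be a positive probability vector on a countable set, and let $m(u)$ be real numbers. Define
$$c(x)=\inf_P\Big\{\sum_uP(u)\Big[\log\frac1{Q(u)}+\lambda(x-m(u))^2\Big]-(1-\alpha)H(P)\Big\}.\tag{6}$$
The infimum is over finitely supported probability vectors $P$. By truncation, it is unchanged if all $P$ of finite entropy are allowed.

**Lemma 4.2 (Stability).** *For $\lambda,\xi>0$, there are $\tau>0$, $\Lambda<\infty$ and a finite set $\mathcal T\subset[-1,1]$ such that, for all $\alpha,Q,m$ and every probability measure $\mu$ of finite variance,*
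$$\int c\,d\mu\ge\Phi_\alpha(\lambda)-\xi-\Lambda\sum_{d\in\mathcal T}\|\chi_d\|,\qquad\chi_d=(\mu^d-e^{\epsilon+\tau}\mu)_+ .$$

*Proof.* Each expression in braces in (6) has the form $A+\lambda(x-y)^2$, where $A\ge0$ by Gibbs' inequality. Hence $c\ge0$, the function $\sqrt c$ is $\sqrt\lambda$-Lipschitz, and $c(x)-\lambda x^2$ is concave. The last property gives
$$c*\ell_s\le c+2\lambda s^2.\tag{7}$$

Next, every $g\in\mathcal F_\epsilon$ of finite variance satisfies
$$\int gc\ge\Phi_\alpha(\lambda).\tag{8}$$
To see this, restrict $P$ in (6) to the first $N$ symbols and call the result $c_N$. Draw $X\sim g$, and draw $U$ from a minimizing $P$ at $X$. Then $\int gc_N\ge H(U)-(1-\alpha)H(U\mid X)+\lambda D\ge\Phi_\alpha(\lambda)$. Since $c_N\downarrow c$, dominated convergence gives (8).

We now turn $\mu$ into such a density. We may assume that $\int c\,d\mu\le\bar\Phi$. Let $s_0=2/\epsilon$, and make the following choices in order.

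- Take $s\in(0,s_0]$ with $2\lambda s^2+s(\bar\Phi+2\lambda s_0^2)\le\xi/2$.
- Take $\tau>0$ with $\tau\bar\Phi^{3/2}\le\xi/2$ and such that $\epsilon_1=\epsilon+\tau(2+\sqrt\lambda)$ satisfies $(e^{\epsilon_1}-e^\epsilon)s_0/s\le s(e^\epsilon-e^{\epsilon/2})$.
- Take $B$ with $e^{\epsilon_1}s_0/s\le B(e^\epsilon-e^{\epsilon/2})$.
- Let $\mathcal T$ be a finite $s\tau$-net of $[-1,1]$.

Define
$$\nu=e^{-\tau\sqrt c}\mu,\qquad\chi=e^{-\tau\sqrt c}\sum_{d\in\mathcal T}\chi_d,\qquad g=\nu*\ell_s+(s\nu+B\chi)*\ell_{s_0}.$$
For $d\in\mathcal T$, the Lipschitz bound gives $\nu^d\le e^{\tau\sqrt\lambda}(e^{\epsilon+\tau}\nu+\chi)$. Replacing an arbitrary $|d|\le1$ by its nearest point in $\mathcal T$ changes $\nu*\ell_s(x+d)$ by a factor of at most $e^\tau$. Therefore
$$g(x+d)\le e^{\epsilon_1}\,(\nu+\chi)*\ell_s(x)+e^{\epsilon/2}\,(s\nu+B\chi)*\ell_{s_0}(x)\le e^\epsilon g(x).$$
The last step uses $\ell_s\le(s_0/s)\ell_{s_0}$ and the choices of $\tau$ and $B$.

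Since $\chi_d\le\mu^d$, the function $g$ has finite second moment. Applying (8) to its normalization gives
$$\int gc\ge\Phi_\alpha(\lambda)\|\nu\|\ge\Phi_\alpha(\lambda)\big(1-\tau\bar\Phi^{1/2}\big)\ge\Phi_\alpha(\lambda)-\xi/2 .$$
On the other hand, (7) gives
$$\int gc\le\int c\,d\mu+\frac\xi2+B\sup_{y\ge0}\big[(y+2\lambda s_0^2)e^{-\tau\sqrt y}\big]\sum_{d\in\mathcal T}\|\chi_d\| .$$
The supremum is finite, which completes the proof. ∎

**Proposition 4.3 (Lower Bound).** *For $\lambda,\xi>0$ there is $\Lambda'$, depending only on $(\epsilon,\lambda,\xi)$, such that every algorithm that is $(\epsilon,\kappa)$-private against $t$ colluders satisfies*
$$\frac{H(K)}n+\lambda nJ\ge\Phi_{(t+1)/n}(\lambda)-\xi-\Lambda'\kappa .$$

*Proof.* Assume that $H(K)$ and $J$ are finite. Put $\alpha=(t+1)/n$ and take $\tau$ from Lemma 4.2. For $|C|=t$ and $i\notin C$, let $V_{i,C}=(\mathbf x,K_C,X_{-i})$.

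We first split the key among the agents. Fix $C$ and $j\notin C$, and let $R$ be the set of the remaining $n-t-1$ agents. Then
$$H(K)\ge H(K_C\mid\mathbf x)+H(K\mid\mathbf x,K_C,X_R)+I(K;X_R\mid\mathbf x,K_C).$$
By the chain rule and because conditioning reduces entropy, the first two terms add up to at least
$$\sum_{i\in C}H\big(K_i\mid V_{i,(C\cup\{j\})\setminus\{i\}}\big)+H(K_j\mid V_{j,C}).$$
The third term is at least $\sum_{i\in R}I(K_i;X_i\mid G_i)$, where $G_i=(\mathbf x,K_C,(X_l)_{l\in R,\,l<i})$. Lemma 4.1 gives $I(X_i;X_{-i}\mid K_i,G_i)=0$. Hence
$$I(K_i;X_i\mid G_i)=I(K_i,X_{-i};X_i\mid G_i)\ge I(K_i;X_i\mid V_{i,C}).$$
We have obtained $t+1$ entropy terms and $n-t-1$ information terms. Average over a uniformly random $(C,j)$ and use (5). It follows that $H(K)/n+\lambda nJ$ is at least the average, over all pairs $(i,C)$, of
$$\alpha H(K_i\mid V_{i,C})+(1-\alpha)I(K_i;X_i\mid V_{i,C})+\lambda\,\mathbb E(X_i-m_i)^2.\tag{9}$$

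Now fix $(i,C)$ and write $V=V_{i,C}$. Given $V=v$, let $\mu_v$ be the law of $X_i$ and $Q_v$ the law of $K_i$. The estimate $m_i$ is then a function of $K_i$. Let $c_v$ be the corresponding cost (6). Taking for $P$ the conditional law of $K_i$ given $(X_i,V)$ shows that (9) is at least $\mathbb E\int c_V\,d\mu_V$.

It remains to control the defects $\chi_d$. Let $P_x$ be the law of $V$ given $X_i=x$. For $|d|\le1$ and a measurable set $S$ with sections $S_x$, privacy gives
$$\mathbb P\{(X_i-d,V)\in S\}=\int\ell_{1/\tau}(x+d)P_{x+d}(S_x)\,dx\le e^{\epsilon+\tau}\,\mathbb P\{(X_i,V)\in S\}+\kappa.\tag{10}$$
Taking the supremum over $S$ yields $\mathbb E\|(\mu_V^d-e^{\epsilon+\tau}\mu_V)_+\|\le\kappa$. Lemma 4.2 now proves the claim, with $\Lambda'=\Lambda|\mathcal T|$. ∎

Taking $\kappa=0$, letting $\xi\to0$, and using (3) and (4) gives the next bound.

**Corollary 4.4 (Impossibility with Finite Keys).** *For all $n\ge2$, $0\le t\le n-1$ and $b>0$,*
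$$J_n^*(b,t,0)\ge\frac1n\mathcal D_{(t+1)/n}(b)\ge\frac{e^{2(h_\epsilon-b)}}{2\pi e\,n}>0.$$

**Remark 4.5 (Comparison with the Literature).** The impossibility proof in [1] uses that each state is determined by its initial value and the messages. Keys remove this property. With a real-valued common key and $t=0$, the agents could average $\theta_0+\eta$ in public and subtract $\operatorname{Ave}(\eta)$ in private. Corollary 4.4 shows that no key of finite entropy permits exact convergence under pure privacy.

## 5. A Keyed One-Shot Consensus Algorithm

Fix an admissible pair $(X,U)$ whose density $f$ belongs to $\mathcal F_{\epsilon_1}$ for some $\epsilon_1<\epsilon$. Let $m(u)$ and $v(u)$ be the mean and variance of $X$ given $U=u$. Put $M=\max m-\min m$ and $s=(M+1)/(\epsilon-\epsilon_1)$.

The dealer draws labels $\mathbf u=(u_1,\dots,u_n)$ from a law specified below. It also draws, independently, $\zeta\sim\operatorname{Lap}(s)$ and $\upsilon$ uniform on $[0,1]$. It sets
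$$\tilde w=\sum_im(u_i)+\zeta,\qquad w=\lfloor\tilde w+\upsilon\rfloor,\qquad K_1=(u_1,w),\qquad K_i=u_i\quad(i\ge2).$$
Agent $i$ uses $\omega_i$ to draw $\eta_i$ from the law of $X$ given $U=u_i$. With $L$ the graph Laplacian and $d_{\max}$ the largest degree, the agents run
$$x_i(0)=\theta_{0,i}+\eta_i-w\mathbf 1_{\{i=1\}},\qquad x(k+1)=\theta(k+1)=\Big(I_n-\frac{L}{2d_{\max}}\Big)x(k).\tag{11}$$
The dealer thus knows part of each agent's noise, and $w$ cancels the sum of those parts up to a bounded variance.

### 5.1 Accuracy and Differential Privacy

The $O(1)$ terms below do not depend on $n$ or $\theta_0$.

**Proposition 5.1 (Convergence and Accuracy).** *Under (11), all states converge almost surely to an unbiased estimate of $\operatorname{Ave}(\theta_0)$. Moreover,*
$$n^2J\le\mathbb E\sum_iv(u_i)+O(1),\qquad H(K)\le H(\mathbf u)+O(1).$$

*Proof.* The limit is $\theta_\infty=\operatorname{Ave}(\theta_0)+(\sum_i\eta_i-w)/n$. Given $\mathbf u$, the variables $\eta_1,\dots,\eta_n,w$ are independent. The integer $w$ has conditional mean $\sum_im(u_i)$ and conditional variance at most $2s^2+1/4$. This proves the first two claims. The third follows because an integer variable of variance $\sigma^2$ has entropy at most $\frac12\log(2\pi e(\sigma^2+1/12))$. ∎

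**Proposition 5.2 (Independent Labels).** *If the labels are independent copies of $U$, then (11) is $(\epsilon,0)$-private against $n-1$ colluders. In this case $H(K)\le nH(U)+O(1)$ and $nJ\le D+O(1/n)$.*

*Proof.* Fix $i$ and the other initial states. Condition on $\upsilon$ and on $(u_j,\omega_j)_{j\ne i}$. The view of the other agents is then a function of $y=\theta_{0,i}+\eta_i$ and $\tilde w$. The density of this pair is
$$f(y-\theta_{0,i})\sum_u\mathbb P\{U=u\mid X=y-\theta_{0,i}\}\;\ell_s\Big(\tilde w-m(u)-\sum_{j\ne i}m(u_j)\Big).$$
Moving $\theta_{0,i}$ by at most $1$ changes the first factor by a ratio of at most $e^{\epsilon_1}$. The second factor is a weighted average of numbers that do not depend on $\theta_{0,i}$ and lie within a ratio $e^{M/s}\le e^{\epsilon-\epsilon_1}$ of one another. This proves privacy. The two bounds follow from Proposition 5.1. ∎

Against smaller coalitions, the labels can be drawn from a shorter list.

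**Proposition 5.3 (Coded Labels).** *Let $t_n/n\to\alpha$ and $R>r_\alpha$. There is $c_0>0$ such that, for all large $n$, some list of $N=\lceil e^{nR}\rceil$ label vectors has the following property. If $\mathbf u$ is a uniformly chosen entry of the list, then (11) is $(\epsilon,e^{-c_0n})$-private against $t_n$ colluders, $H(K)\le nR+O(1)$, and $nJ\le D+o(1)$.*

*Proof.* It suffices to consider coalitions of size exactly $t_n$. For such a coalition $C$, let
$$O_C=(\mathbf u_C,\ \eta_{C^c},\ \Sigma),$$
where $\Sigma$ is the empirical distribution of the labels. The sum $\sum_im(u_i)$ is a function of $\Sigma$. So the view of $C$ is generated from $(O_C,\theta_0)$ by a random map that does not depend on the law of $\mathbf u$. We show that some list makes every $O_C$ exponentially close in total variation to its law under independent labels.

Under independent labels, let $\mathcal L$ be the density of the law of $O_C$ given $\mathbf u$ with respect to its marginal law. Then
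$$\log\mathcal L=\sum_{j\in C}\log\frac1{P_U(u_j)}+\sum_{j\notin C}\log\frac{P_{U|X}(u_j\mid\eta_j)}{P_U(u_j)}+\log\frac1{\mathbb P(\Sigma\mid\mathbf u_C,\eta_{C^c})}.$$
The first two sums have total mean $nr_\alpha+o(n)$. Their terms are independent and bounded above, and each term $T$ satisfies $\mathbb Ee^{-T}\le1$, so the Chernoff bound applies. Let $\xi=(R-r_\alpha)/4$. Since $\Sigma$ takes polynomially many values, the last term exceeds $n\xi$ with probability at most $\operatorname{poly}(n)e^{-n\xi}$. Hence $\mathbb P\{\mathcal L>e^\gamma\}$ is exponentially small for $\gamma=n(r_\alpha+3\xi)$, uniformly in $C$.

Draw the $N$ entries of the list independently from $P_U^n$. Let $T_C$ be the total variation distance between the resulting law of $O_C$ and its law under independent labels. Split $\mathcal L$ at $e^\gamma$, bound the upper part by its mean, and bound the lower part through its variance. This gives the soft-covering estimate
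$$\mathbb ET_C\le\mathbb P\{\mathcal L>e^\gamma\}+\tfrac12\sqrt{e^\gamma/N},$$
which is exponentially small. Changing one entry changes $T_C$ by at most $1/N$. McDiarmid's inequality therefore gives
$$\mathbb P\{T_C>\mathbb ET_C+N^{-1/4}\}\le e^{-2\sqrt N}.$$
There are at most $2^n$ coalitions, so some list makes $\max_CT_C$ exponentially small.

By Proposition 5.2, that list gives privacy with slack $(1+e^\epsilon)\max_CT_C$. Finally, $\sum_iv(u_i)$ is a function of $\Sigma$ of size $O(n)$, so its mean is $nD+o(1)$. Proposition 5.1 completes the proof. ∎

### 5.2 Optimality

**Theorem 5.4 (Exact Trade-Off).** *Let $b>0$, $t_n/n\to\alpha\in[0,1]$ and $\kappa_n\to0$. Assume either that $\alpha=1$, in which case $\kappa_n=0$ is allowed, or that $\log(1/\kappa_n)=o(n)$. Then, on any sequence of connected graphs,*
$$\lim_{n\to\infty}nJ_n^*(b,t_n,\kappa_n)=\mathcal D_\alpha(b).$$
*The limit is approached by unbiased, almost surely convergent algorithms.*

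*Proof.* By Proposition 4.3 and fact 2 of Section 2.2, $b+\lambda\liminf nJ_n^*\ge\Phi_\alpha(\lambda)$ for every $\lambda>0$. The lower bound follows from (3).

For the upper bound, we first show that the restriction $\epsilon_1<\epsilon$ costs nothing. Given an admissible pair, add independent $\operatorname{Lap}(2/\epsilon)$ noise to $X$ with probability $p$. This does not increase $r_\alpha$, and it increases $D$ by $8p/\epsilon^2$. The new density is $f_p=(1-p)f+pg$, where $g=f*\ell_{2/\epsilon}$. We have $g\ge af$ with $a=\rho\int_{-1}^1\ell_{2/\epsilon}\in(0,1)$, and hence $g\ge af_p$. For $|d|\le1$,
$$f_p(x+d)\le e^\epsilon(1-p)f(x)+e^{\epsilon/2}pg(x)\le\big[e^\epsilon-(e^\epsilon-e^{\epsilon/2})pa\big]f_p(x).$$
So $f_p\in\mathcal F_{\epsilon_1}$ for some $\epsilon_1<\epsilon$.

Fix $\xi>0$. By continuity of $\mathcal D_\alpha$ at $b$, some finite convex combination of such pairs has mean rate below $b$ and mean distortion below $\mathcal D_\alpha(b)+\xi$. The dealer selects one pair with these weights and appends its index to every key, which costs $O(1)$ entropy. It then uses Proposition 5.2 if $\alpha=1$. Otherwise it uses Proposition 5.3, with $R$ slightly above the rate of the selected pair.

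Privacy holds for each value of the index, and hence overall. For large $n$ we have $H(K)\le nb$, the slack is at most $\kappa_n$, and $nJ\le\mathcal D_\alpha(b)+2\xi$. ∎

**Remark 5.5 (Comparison with the Literature, Cont'd).** Take $X\sim\operatorname{Lap}(1/\epsilon)$ and $U=\operatorname{sign}(X)$. This gives $\mathcal D_1(\log2)\le1/\epsilon^2$. Asymptotically, one key bit per agent therefore halves the variance $2/(n\epsilon^2)$ of [1], while keeping pure privacy against the rest of the group.

## 6. The Price of Collusion

Theorem 5.4 reduces the comparison of threat models to a comparison of the functions $\mathcal D_\alpha$.

**Proposition 6.1 (Bound at All Key Rates).** *For all $b>0$ and $\alpha\in[0,1]$,*
$$\mathcal D_1\Big(b+\tfrac12\log\tfrac{\pi e}3\Big)\le\mathcal D_0(b)\le\mathcal D_\alpha(b)\le\mathcal D_1(b).$$

*Proof.* The last two inequalities follow from $I(X;U)\le H(U)$. For the first, take an admissible pair and let $\Delta=\sqrt{12D}$. Consider the quantizers $U_\upsilon=\lfloor X/\Delta+\upsilon\rfloor$, with $\upsilon$ uniform on $[0,1]$. Their mean distortion is at most $\Delta^2/12=D$. With $Y$ independent and uniform on $[-\Delta/2,\Delta/2]$, their mean entropy is
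$$\mathsf h(X+Y)-\log\Delta\le I(X;U)+\mathsf h(X+Y\mid U)-\log\Delta\le I(X;U)+\tfrac12\log\frac{2\pi e\cdot2D}{12D}.$$
Since $\mathcal R_1$ is closed and convex, it contains $(I(X;U)+\frac12\log\frac{\pi e}3,\ D)$. The claim follows. ∎

The shift in Proposition 6.1 is less than $0.755$ bits. At high rates the gap can be computed.

**Theorem 6.2 (High Key Rates).** *Let $G_\alpha(b)=e^{2(b-h_\epsilon)}\mathcal D_\alpha(b)$. For every $\epsilon>0$,*
$$\lim_{b\to\infty}G_0(b)=\frac1{2\pi e},\qquad\lim_{b\to\infty}G_1(b)=\frac1{12}.$$
*For every $\alpha\in[0,1]$,*
$$\frac{(\pi e/6)^\alpha}{2\pi e}\le\liminf_{b\to\infty}G_\alpha(b)\le\limsup_{b\to\infty}G_\alpha(b)\le\frac{e^{-(1-\alpha)^2/4}}{12}.\tag{12}$$

*Proof.* We first show that, as $\lambda\to\infty$,
$$\Phi_1(\lambda)\ge h_\epsilon+\tfrac12\log(e\lambda/6)-o(1).\tag{13}$$
Classical high-resolution asymptotics for a fixed density do not suffice here, because densities in $\mathcal F_\epsilon$ may oscillate at the scale of the quantizer cells.

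Take an admissible pair with density $f$, label law $Q$ and conditional means $m(u)$. Then $H(U)+\lambda D\ge\int fc$, where
$$c(x)=\min_u\big[-\log Q(u)+\lambda(x-m(u))^2\big].$$
Assign each $x$ to a minimizing $u$. Let $\lambda>1$, $\Delta=\lambda^{-1/4}$ and $\Phi\in\mathbb R$, and let $j$ be as in Lemma 2.1. We bound $F=\rho^j(c-\Phi-\epsilon j^-)$ from below on the points assigned to $u$.

Suppose first that $|x-m(u)|\le\Delta/2$. Let $k$ be the minimum of $j$ on this interval, so that $j^-(x)\le k\le j(x)$. With $y=\Phi+\epsilon k+\log Q(u)$, we get
$$F(x)\ge-\rho^k\big(y-\lambda(x-m(u))^2\big)_+ .$$
The positive part has integral $\frac43\lambda^{-1/2}y_+^{3/2}\le\sqrt6\,e^{-3/2}\lambda^{-1/2}e^y$. These points therefore contribute at least $-\sqrt6\,e^{-3/2}\lambda^{-1/2}e^\Phi Q(u)$ to $\int F$.

If $|x-m(u)|>\Delta/2$, then (2) gives $F(x)\ge-e^{\Phi-1}Q(u)e^{-\lambda(x-m(u))^2}$. These points contribute at least $-e^{\Phi-1}Q(u)\sqrt{\pi/\lambda}\,e^{-\sqrt\lambda/4}$.

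Summing over $u$ and using (1),
$$\int\rho^j(c-\Phi)\ge(1-\Delta)Z-\frac{e^\Phi}{\sqrt\lambda}\Big(\sqrt6\,e^{-3/2}+e^{-1}\sqrt\pi\,e^{-\sqrt\lambda/4}\Big).$$
The right side depends on neither the pair nor $j$. It vanishes at a value $\Phi=h_\epsilon+\frac12\log(e\lambda/6)-o(1)$. Mixing over $j$ gives $\int fc\ge\Phi$, which proves (13).

Let $G=(\pi e/6)^\alpha/(2\pi e)$. Concavity in $\alpha$, together with (4) and (13), gives
$$\Phi_\alpha(\lambda)\ge h_\epsilon+\tfrac12\log(2e\lambda G)-o(1).$$
Taking $\lambda=e^{2(b-h_\epsilon)}/(2G)$ in (3) proves the lower bound in (12).

For the upper bounds, let $X\sim f_*$. The function $-\log f_*$ is continuous almost everywhere and grows linearly. Hence, if $X'\to X$ in $L^1$, then
$$\mathsf h(X')\le\mathbb E[-\log f_*(X')]\to h_\epsilon.\tag{14}$$
For $\alpha=0$, take $U=X+Y$ with $Y$ an independent centered Gaussian of variance $\sigma^2\to0$. Then $D\le\sigma^2$, and (14) gives $r_0\le h_\epsilon-\frac12\log(2\pi e\sigma^2)+o(1)$. Thus $\limsup G_0\le1/(2\pi e)$.

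For general $\alpha$, let $a=(1-\alpha)/2$. Take $U=\lfloor(X+Y)/\Delta\rfloor$, with $Y$ independent and uniform on $[-a\Delta/2,a\Delta/2]$, and let $\Delta\to0$. Applying (14) to a uniform point of the selected cell gives $H(U)\le h_\epsilon-\log\Delta+o(1)$.

The fractional part of $X/\Delta$ tends to the uniform law in total variation. Since the binary entropy function has mean $1/2$ on $[0,1]$, we get $H(U\mid X)\to a/2$. Estimating $X$ by the cell center gives $D\le\Delta^2(1+a^2+o(1))/12$. Because $r_\alpha=H(U)-(1-\alpha)H(U\mid X)$,
$$\limsup_{b\to\infty}G_\alpha(b)\le\frac{1+a^2}{12}e^{-(1-\alpha)a}\le\frac{e^{-(1-\alpha)^2/4}}{12}.$$
At $\alpha=1$, the two sides of (12) coincide. ∎

At high rates, then, full collusion multiplies the optimal error by $\pi e/6\approx1.42$, whatever the value of $\epsilon$. Equivalently, it costs about $0.255$ bits per agent. By (12), every $\alpha\in(0,1)$ lies strictly between the two extremes.

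Our last result shows that the slack in Theorem 5.4 is needed. The mechanism resembles the gap between exact and approximate common information [19].

**Proposition 6.3 (Pure Privacy without Collusion).** *Let $\beta_\epsilon<1$ be the probability that a standard Gaussian variable has modulus at most $\sqrt3\,e^\epsilon$, and let*
$$\Gamma_\epsilon=\max\Big\{\frac{e^{-2\epsilon}}{12},\ \frac1{2\pi e\,\beta_\epsilon^2}\Big\}>\frac1{2\pi e}.$$
*For all $n\ge2$ and $b>0$, the quantity $D_n=nJ_n^*(b,0,0)$ satisfies*
$$D_n\,e^{4\epsilon\sqrt{D_n}}\ge\Gamma_\epsilon\,e^{2(h_\epsilon-b)}.$$

*Proof.* Take a feasible algorithm with $J<\infty$. Use the prior of Section 4, and put $\epsilon'=\epsilon+\tau$ and $\rho'=e^{-\epsilon'}$.

By (10) with $\kappa=0$, almost surely the law of $X=(X_1,\dots,X_n)$ given $\mathbf x$ grows by a factor of at most $e^{\epsilon'}$ under each rational coordinate shift of size at most $1$. Weak continuity of translations extends this to real shifts. Averaging over shifts shows that the law is absolutely continuous. Its upper derivative over centered cubes is a density $q$ that satisfies the shift inequality at every point. Lemma 2.2 then gives
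$$\mathbb E[-\log q(X)]=\mathsf h(X\mid\mathbf x)\ge\sum_i\mathsf h(X_i\mid\mathbf x,X_{-i})\ge nh_{\epsilon'}.\tag{15}$$

Condition on $(\mathbf x,K)$, and let $p$ be the probability of the realized key given $\mathbf x$. By Lemma 4.1, $X$ has a product density $\prod_iP_i$. Moreover, $p\prod_iP_i(y_i)\le q(y)$ whenever each $y_i$ is a Lebesgue point of $P_i$.

Let $\sigma_i^2$ be the variance of $P_i$, and put $M_i=1/(\sqrt{12}\,\sigma_i)$. There is a Lebesgue point $y_i$ with $|y_i-m_i|\le\sqrt3\,\sigma_i$ and $P_i(y_i)\ge M_i$. Otherwise $P_i$ would have a larger variance than the uniform law on that interval, whose variance is $\sigma_i^2$. The conditional mean of $|X_i-y_i|$ is at most $2\sigma_i$.

Replace $X_i$ by $y_i$ whenever $P_i(X_i)<\rho'M_i$. Each replacement raises $\log q$ by at most $\epsilon'(1+|X_i-y_i|)$. With $\bar P_i=\max\{P_i,\rho'M_i\}$, we obtain
$$-\log p\ge-\log q(X)+\sum_i\log\bar P_i(X_i)-\epsilon'\sum_i|X_i-y_i|.\tag{16}$$

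We claim that
$$\int P_i\log\bar P_i\ge\tfrac12\log(\Gamma_{\epsilon'}/\sigma_i^2).\tag{17}$$
The first term of $\Gamma_{\epsilon'}$ comes from $\bar P_i\ge\rho'M_i$. For the second, let $\phi$ be the Gaussian density with mean $m_i$ and variance $\sigma_i^2$. The function $P_i/\bar P_i$ takes values in $[0,1]$ and has integral at most $2\sqrt3\,e^{\epsilon'}\sigma_i$. Jensen's inequality gives
$$\int P_i\log\frac\phi{\bar P_i}\le\log\int\phi\,\frac{P_i}{\bar P_i}\le\log\beta_{\epsilon'}.$$
Since $\int P_i\log\phi=-\frac12\log(2\pi e\sigma_i^2)$, this proves (17).

Take expectations in (16). Using (15), (17), (5) and Jensen's inequality,
$$b\ge\frac{H(K\mid\mathbf x)}n\ge h_{\epsilon'}+\frac12\log\frac{\Gamma_{\epsilon'}}{nJ}-2\epsilon'\sqrt{nJ}.$$
Let $\tau\to0$ and take the infimum over algorithms. ∎

Under pure privacy, the high-rate constant therefore lies between $\Gamma_\epsilon$ and $1/12$ for every coalition size. It exceeds the constant $1/(2\pi e)$ that a vanishing slack allows against an eavesdropper. Since $\Gamma_\epsilon\to1/12$ as $\epsilon\to0$, an eavesdropper alone is nearly as costly as the rest of the group when privacy is pure and strong and the key rate is high.

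## 7. Conclusions

For large networks, we have determined how much a dealer's key of fixed entropy per agent can improve private average consensus. The answer is a distortion-rate function in which the colluding fraction $\alpha$ weighs entropy against mutual information. It is exact under pure privacy for $\alpha=1$, and under a subexponentially vanishing slack for every $\alpha$. One-shot perturbation remains optimal in this limit, but the eavesdropper and the rest of the group are no longer equivalent adversaries. The exact limit under pure privacy for $\alpha<1$, the high-rate constant for $0<\alpha<1$, and explicit label lists for Proposition 5.3 remain open.
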